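# Forecasting with Assurance: How Often a Gaussian Process Can Be Predicted

Claude

*Autonomous unpublished manuscript*

## Abstract

An intermittent forecaster watches an unknown stationary process and chooses the times at which it estimates the conditional mean of the next value. Its errors at those times must tend to zero almost surely. We determine how often it can forecast when the process is Gaussian with spectral density bounded above and away from zero. For every constant $A$, one machine makes at least $n^{A/\log\log n}$ forecasts by time $n$, for all large $n$, on every such process. No machine can do this with $A$ replaced by a function that tends to infinity. In particular, the forecast times cannot always grow polynomially. The optimal machine forecasts only after it has computed, from the record, a bound on the variance of its own error. Consulting the record is indispensable: forecast times fixed in advance allow only $O(\log n)$ forecasts by time $n$.

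## 1 Introduction

The forecasting problem, as Cover (1975) posed it, asks for estimates that approach the true conditional probability of the next observation along almost every sample path. Bailey (1976) and Ryabko (1988) showed that no rule does this for all stationary ergodic processes. Morvai (2003) then showed that, for binary processes, the task becomes possible if the forecaster may abstain and speaks only at stopping times of its own choosing. This is *intermittent* forecasting. Since a forecaster can abstain almost always, the question becomes how often it can speak.

Morvai's stopping times grow extremely fast, and later work sought slower growth on smaller classes. For countable alphabets, finite entropy and almost surely continuous conditional probabilities, Morvai and Weiss (2005a) obtained polynomial growth. Schemes for real-valued series were given by Morvai and Weiss (2004, 2005b), and for Gaussian series by Molnár-Sáska and Morvai (2010). As far as we know, the best possible growth for Gaussian series has remained undetermined.

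We determine it for the Gaussian processes whose spectral density is bounded above and away from zero. Our starting point is an idea of Kim and Kang (2026). They distinguish the *Truth Condition*, that the estimates converge, from the *Assurance Condition*, that the machine establishes this convergence from its record and so assigns it probability one. They propose assurance as part of the meaning of learning. We use it as a rule for deciding when to forecast.

The scope of this borrowing should be stated. We keep stationarity and Gaussianity, which are global assumptions in their sense, and we use neither their formal system nor their theorems. What the record replaces here is any assumption about how fast the process forgets its past.

**Contributions.** There are three results.

1. *A machine that forecasts when it is assured* (Section 3)

It makes $n^{A/\log\log n}$ forecasts by time $n$, with no condition on the decay of the covariances. The closest earlier result for Gaussian series without abstention is that of Schäfer (2002), who forecasts at every time under conditions that make the distant past negligible. Our machine measures the influence of the distant past and waits until it is small.

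2. *A matching bound for every machine* (Section 4)

The exponent cannot be multiplied by any factor that tends to infinity. Whether Gaussian series can be forecast at *every* time was asked by Györfi, Morvai and Yakowitz (1998) and by Györfi and Sancetta (2014), and the bound excludes that extreme case in passing. Our question is harder, because the machine may detect a difficult stretch and fall silent. The bound must cover every sparse set of times that it could select after seeing the data.

3. *The necessity of the record* (Section 4)

If the times are fixed in advance, only boundedly many can lie between $n$ and $2n$. So consulting the record raises the number of forecasts from $O(\log n)$ to $n^{A/\log\log n}$.

## 2 Intermittent Forecasting of the True Conditional Mean

We first describe the processes, then the machines, and then state the main theorem. Integrals over the circle are normalized to total mass one.

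**Definition 1 (Regular Process).** Let $(Y_t)$ be a centered stationary Gaussian process with even spectral density $f$ and covariances $\gamma(j)=\int f(\omega)e^{-ij\omega}$. It is **regular** if $a\le f\le b$ for some $0<a\le b<\infty$. Its true conditional mean is $m_n=\mathbb E[Y_{n+1}\mid Y_1,\dots,Y_n]$.

The machine is not told $a$ or $b$. Write $T_n(f)=(\gamma(s-t))_{s,t\le n}$, whose eigenvalues lie in $[a,b]$. Then
$$m_n=\langle\varphi_n,x_n\rangle,\qquad \varphi_n=\varphi_n(f)=T_n(f)^{-1}(\gamma(1),\dots,\gamma(n)),\qquad x_n=(Y_n,\dots,Y_1).$$
Shorter vectors are padded with zeros.

**Definition 2 (Machine).** A **machine** is a sequence of measurable maps $g_n:\mathbb R^n\to\mathbb R\cup\{\bot\}$, applied to the record $Y_1,\dots,Y_n$. It **forecasts** at $n$ if $g_n\ne\bot$. We write $N(n)$ for the number of its forecasts up to time $n$.

**Definition 3 (Truth Condition).** A machine meets the **Truth Condition** for $f$ if, almost surely, for each $\epsilon>0$ only finitely many of its forecasts have $|g_n-m_n|>\epsilon$.

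**Theorem 1 (The Optimal Number of Forecasts).**

(1) *For every $A>0$ there is a machine that, for every regular process, meets the Truth Condition and almost surely has*
$$N(n)\ge n^{A/\log\log n}\quad\text{for all large }n.$$

(2) *Let $A(n)\to\infty$ and $0<\eta<1$. If a machine meets the Truth Condition for every $f$ with $|f-1|\le\eta$, then for one such $f$, almost surely,*
$$N(n)<n^{A(n)/\log\log n}\quad\text{for infinitely many }n.$$

In words: for every $\epsilon>0$, a machine can arrange that its $j$-th forecast eventually comes by time $j^{\epsilon\log\log j}$. No machine keeps its forecast times polynomial in $j$ on all regular processes, even those close to white noise.

## 3 Assurance from the Record

The machine of part (1) has two components. One computes a forecast, and the other decides whether to release it. Both are analyzed through the *energy* of a range of lags,
$$\mathcal E(x,y]=\sum_{x<j\le y}\gamma(j)^2 .$$
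The total energy is at most $b^2$.

### 3.1 The forecast: using nearly the whole past

Put $d=d_n=\lceil n/(\log n)^{10}\rceil$ and $h=\lfloor n/2\rfloor$, with $n$ so large that $d\le n/4$. For each shift $0\le t<h$, form the sample covariances
$$\hat\gamma_t(j)=\frac1{h-d}\sum_{s=t+1}^{t+h-d}Y_sY_{s+j},\qquad 0\le j\le d.$$
Let $\hat\varphi_t\in\mathbb R^d$ be obtained by substituting them in the formula for $\varphi_d$, with $\hat\varphi_t=0$ if the matrix is singular. The forecast is
$$G_n=\frac1h\sum_{t=0}^{h-1}\langle\hat\varphi_t,x_n\rangle .$$

**Proposition 1.** *For every regular process, $G_n-\langle\varphi_{d_n},x_n\rangle\to0$ almost surely.*

The coefficients are estimated from the same data to which they are applied, and the average over shifts controls this dependence. Han, Jana and Wu (2021) use a related average to bound an expected loss. We combine it with hypercontractivity to obtain almost sure convergence.

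The remaining error comes from the omitted lags. It is bounded by an estimate in the spirit of Baxter (1962).

**Proposition 2.** *If $R\ge2$ and $R^2\le d\le n$, then $\|\varphi_n-\varphi_d\|^2\le C\bigl(R^{-2}+\mathcal E(d/R^2,n]\bigr)$, where $C$ depends only on $a,b$.*

### 3.2 The certificate: when to speak

A sum of squares can be estimated even when its terms cannot. This principle underlies adaptive confidence sets (Robins and van der Vaart, 2006) and the estimation of learnability (Kong and Valiant, 2018). We need it for dependent data, at lags close to the length of the record.

Let $L\ge4$ be a power of two, and put $I=(0,L/4]$ and $I'=(3L/4,L]$. Let $w$ be weights in $[0,4]$ supported on an interval $J=(r,r+L]$ with $r\ge0$. Define
$$Q_L(w)=\sum_jw_jX_jX'_j,\qquad X_j=\frac4L\sum_{t\in I}Y_tY_{t+j},\qquad X'_j=\frac4L\sum_{t\in I'}Y_tY_{t+j}.$$
This statistic uses the record up to time $r+2L$. Let $\pi_L(u)$ be the fraction of pairs $(t,t')\in I\times I'$ with $t'-t=u$. It is supported in $(L/2,L)$ and is at most $4/L$. So
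$$\beta_L:=\sum_u\pi_L(u)\gamma(u)^2\le\frac4L\,\mathcal E(L/2,L].$$

**Proposition 3.** *Put $q_L(w)=\sum_jw_j\gamma(j)^2+\beta_L\sum_jw_j$. Then*
$$\Pr\bigl(|Q_L(w)-q_L(w)|>L^{-1/8}\bigr)\le CL^{-1/2},$$
*where $C$ depends only on $a,b$.*

**Definition 4 (The Assured Machine).** Put $i_k=\lceil3Ak/\log k\rceil$ and $\ell_k=\lceil12\log_2k\rceil$, and consider the $k$ for which both are at most $k/4$. The **candidate times of round $k$** are the $2^{i_k}$ multiples of $2^{k-i_k}$ in $(3\cdot2^k,4\cdot2^k]$. Write $Z_l=Q_{2^l}(\mathbf 1_{(2^l,2^{l+1}]})$. At a candidate time $n$, the machine computes
$$\hat C_n=9\sum_{l=k-\ell_k}^kZ_l+\sum_{l=k-i_k}^k\Bigl[Q_{2^l}\bigl(\mathbf 1_{(n-2^{l+1},\,n-2^l]}\bigr)-Q_{2^k}\bigl(2^l\pi_{2^l}\bigr)\Bigr],$$
$$\hat E_k=\frac1k+\sum_{l=\lceil k/4\rceil}^kZ_l .$$
It forecasts $G_n$ if
$$\hat C_n\le\frac{\log k}{k}\sqrt{\max(\hat E_k,0)},$$
and it abstains at all other times.

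Every term depends only on $Y_1,\dots,Y_n$. The certificate $\hat C_n$ measures the energy in the omitted lags, and the subtracted terms remove the bias that shorter lags would contribute. The factor $\hat E_k$ tightens the standard as the record shows the energy running out. Abstaining until accuracy is assured is also the theme of Li, Littman and Walsh (2008), in a different model.

## 4 Bounding the Number of Forecasts: What the Record Leaves Open

Suppose that a machine meets the Truth Condition for every process in a class. By Fubini's theorem, every prior on the class then assigns probability one to its convergence. This is the probabilistic form of assurance. We construct a prior under which a machine that forecasts too often cannot have it.

The prior is built from random signs, as in Assouad (1983). Let $[x]_\eta$ denote $x$ clipped to $[-\eta,\eta]$. Divide the circle into $D$ cells
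$$I_\alpha=\{\omega:\pi(\alpha-1)/D\le|\omega|<\pi\alpha/D\},$$
each of measure $1/D$, with indicators $\mathbf 1_\alpha$.

**Proposition 4.** *There are absolute constants $\kappa,\eta_0>0$ such that for each $0<\eta\le\eta_0$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $D\ge1/\delta$ be even, and let $u$ be an even real function with $\|u\|_2\le\eta^2$. Draw independent uniform signs $\xi_1,\dots,\xi_D$, and let the process have spectral density*
$$f_\xi=1+\Bigl[u+\delta\sum_\alpha\xi_\alpha\mathbf 1_\alpha\Bigr]_\eta .$$
*Put $K(\delta)=\lceil\exp(\kappa^{-2}\delta^{-2})\rceil$. For any machine, the probability that it makes at least $K(\delta)$ forecasts in $(D,D/\delta]$, all with error at most $1$, is at most $\delta^2$.*

In words: a perturbation of energy $\delta^2$ holds the machine to $e^{O(1/\delta^2)}$ forecasts while time grows by the factor $1/\delta$. A fixed budget of energy pays for a number of such perturbations of order $1/\delta^2$. Together they last until $\log n$ has order $\delta^{-2}\log(1/\delta)$, and then $1/\delta^2$ has order $\log n/\log\log n$. This is the origin of the exponent in Theorem 1.

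The same proposition shows what is lost if the record plays no part in choosing the times.

**Theorem 2 (Times Fixed in Advance).** *Let $0<\eta<1$. Suppose that a machine forecasts exactly on a fixed set $S\subseteq\mathbb N$ and meets the Truth Condition for every $f$ with $|f-1|\le\eta$. Then $\sup_k|S\cap(2^k,2^{k+1}]|<\infty$, so $N(n)=O(\log n)$.*

## 5 Conclusion

For regular Gaussian processes, the number of consistent forecasts that can be guaranteed by time $n$ is $n^{A/\log\log n}$, for every constant $A$ and for no $A(n)$ tending to infinity. Both bounds come from the finiteness of the energy. A process can spend its energy to keep a machine uncertain for a long time, but some rounds must receive little of it, and the machine can recognize those rounds from the record. Theorem 2 shows that almost all of the attainable forecasts depend on this recognition.

## Appendix A. Technical Proofs

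The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the proof of Proposition 4 and may depend on $a,b$ elsewhere. We use the following standard facts.

- **(F1)** A polynomial $U$ of degree $r$ in jointly Gaussian variables has $\|U\|_p\le p^{r/2}\|U\|_2$ for $p\ge2$ (Janson, 1997).
- **(F2)** If $Y$ is Gaussian with covariance at most $bI$, then $\operatorname{Var}F(Y)\le b\,\mathbb E\|\nabla F\|^2$. If $F$ is $\lambda$-Lipschitz, then $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2b\lambda^2)}$ (Boucheron et al., 2013).
- **(F3)** For a function $F$ of independent uniform signs, let $\partial_\alpha F=\frac12(F|_{\xi_\alpha=1}-F|_{\xi_\alpha=-1})$ and $|\partial F|^2=\sum_\alpha(\partial_\alpha F)^2$. Then $\|F-\mathbb EF\|_p\le C\sqrt p\,\bigl\||\partial F|\bigr\|_p$ for $p\ge2$. If $F$ is convex and $\lambda$-Lipschitz, then $\Pr(|F-\mathbb EF|>t)\le Ce^{-ct^2/\lambda^2}$ (Boucheron et al., 2013).
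- **(F4)** If $K$ vectors $v^s$ are at mutual Euclidean distance at least $x$ and have entries bounded by $y$, then for uniform signs $\mathbb E\max_s\langle\xi,v^s\rangle\ge c\min(x\sqrt{\log K},\,x^2/y)$ (Talagrand, 2014).
- **(F5)** The Fourier projections onto intervals of frequencies are uniformly bounded on $L^4$. The supremum norm of a trigonometric polynomial of degree $d$ is at most twice its maximum modulus on a grid of $Cd$ points (Zygmund, 1959).

For an interval $I$, put $H_I=\sup_\omega|\sum_{t\in I}Y_te^{it\omega}|$. By (F5) and the Gaussian tail bound,
$$\|H_I\|_6\le C\sqrt{|I|\log(2|I|)}.\tag{1}$$

For a vector $\psi$, put $\Phi[\psi]=1-\sum_{j\ge1}\psi_je^{ij\omega}$. Let $P_sF$ be the vector of Fourier coefficients of $F$ at $1,\dots,s$. If $\psi$ is supported in $[1,s]$, direct computation gives
$$T_s(f)\,(\varphi_s(f)-\psi)=P_s(f\,\Phi[\psi]).\tag{2}$$
The same notation and identity apply on $\ell^2$ for $s=\infty$.

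### Proof of Proposition 1

**Step 1. The covariance error.** Put $p=\lceil4\log n\rceil$ and
$$\varepsilon_t=\sup_\omega\Bigl|\sum_{|j|\le d}(\hat\gamma_t(|j|)-\gamma(j))e^{ij\omega}\Bigr|.$$
For fixed $\omega$, the sum is a centered quadratic form in $Y$ whose matrix has $O(nd)$ nonzero entries, each $O(1/n)$. Its variance is therefore at most $Cd/n$. By (F1) and (F5),
$$\|\varepsilon_t\|_{4p}\le C\,d^{1/(4p)}\,p\sqrt{d/n}\le C(\log n)^{-4}.\tag{3}$$
So almost surely, for all large $n$, we have $\max_t\varepsilon_t\le1/\log n$. We also have $\|x_n\|\le n$ for all large $n$.

**Step 2. Expansion.** Write $T=T_d(f)$, let $T+E_t$ be its sample version, and put
$$z_t=(\hat\gamma_t(j)-\gamma(j))_{1\le j\le d}-E_t\varphi_d .$$
Then $\|E_t\|\le\varepsilon_t$ and $\|z_t\|\le C\varepsilon_t$. The vector $u_{t,r}=(-T^{-1}E_t)^{r-1}T^{-1}z_t$ is a polynomial of degree at most $2r$ in $Y$, and $\|u_{t,r}\|\le(C\varepsilon_t)^r$. On the event of Step 1,
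$$\hat\varphi_t-\varphi_d=(T+E_t)^{-1}z_t=\sum_{r\ge1}u_{t,r}.$$
The terms with $r>p$ contribute at most $n(C/\log n)^p\to0$ to $G_n$. It remains to bound $\sum_{r\le p}U_r$, where $U_r=h^{-1}\sum_t\langle u_{t,r},x_n\rangle$.

**Step 3. Averaging over shifts.** By Jensen's inequality and stationarity,
$$\mathbb EU_r^2\le\frac1h\,\mathbb E\sum_{t<h}\langle u_{0,r},x_{n-t}\rangle^2 .$$
These inner products are distinct entries of the convolution of $u_{0,r}$ with $(Y_1,\dots,Y_n)$. By Parseval's identity, the sum of their squares is at most $\|u_{0,r}\|^2H_{[1,n]}^2$. So (1), (3) and the Cauchy–Schwarz inequality give, for $r\le p$,
$$\|U_r\|_2\le C\sqrt{\log n}\,\bigl(C(\log n)^{-4}\bigr)^r .$$
Since $U_r$ has degree at most $2r+1$, (F1) gives $\|U_r\|_p\le C\log n\,(C(\log n)^{-3})^r$. Hence $\|\sum_{r\le p}U_r\|_p\le C(\log n)^{-2}$ for large $n$. The probability that this sum exceeds $1/\log n$ in absolute value is at most $(C/\log n)^p$, which is summable in $n$. ∎

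### Proof of Proposition 2

Let $e=\lfloor d/R\rfloor$, and let $f_e$ be the Fejér mean of $f$, with multipliers $(1-|j|/e)_+$. Then $a\le f_e\le b$. Put $\psi=\varphi_\infty(f_e)$. The innovations of the process with density $f_e$ are white noise of variance at most $b$. So $|\Phi[\psi]|^2f_e\le b$, and $|\Phi[\psi]|\le\sqrt{b/a}$.

In the series
$$\psi=\sum_{i\ge0}b^{-1}(I-T_\infty(f_e)/b)^iP_\infty f_e,$$
the $i$-th term is supported in $[1,(i+1)e]$ and has norm at most $(1-a/b)^i$. Hence $\|(j\psi_j)_j\|\le Ce$.

For $s\in\{d,n\}$, put $\psi^s_j=(1-j/s)_+\psi_j$. Then $\|\psi^s-\psi\|\le Ce/s\le C/R$. Also $\Phi[\psi^s]$ is a Fejér mean of $\Phi[\psi]$, so it is bounded by $\sqrt{b/a}$. Since $P_s(f_e\Phi[\psi])=0$, identity (2) gives
$$T_s(f)(\varphi_s-\psi^s)=P_s\bigl((f-f_e)\Phi[\psi^s]\bigr)+P_s\bigl(f_e(\Phi[\psi^s]-\Phi[\psi])\bigr).$$
The second term has norm at most $C/R$. The first involves only the Fourier coefficients of $f-f_e$ with $|j|\le s$. So we may replace $f-f_e$ there by its partial sum, whose squared norm is
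$$2\sum_{j=1}^s\min(1,j/e)^2\gamma(j)^2\le CR^{-2}+2\,\mathcal E(d/R^2,n].$$
Thus $\varphi_d$ and $\varphi_n$ both lie within $C(R^{-2}+\mathcal E(d/R^2,n])^{1/2}$ of $\psi$. ∎

### Proof of Proposition 3

**Step 1. The mean.** With $u=t'-t$, the Gaussian fourth-moment formula gives
$$\mathbb E\,Y_tY_{t+j}Y_{t'}Y_{t'+j}=\gamma(j)^2+\gamma(u)^2+\gamma(u+j)\gamma(u-j).$$
The first two terms produce $q_L(w)$. The third produces
$$\iint f(\omega)f(\omega')\,\tilde\pi_L(\omega+\omega')\,\tilde w(\omega-\omega'),$$
where a tilde denotes the trigonometric polynomial with the given coefficients. The map $(\omega,\omega')\mapsto(\omega+\omega',\omega-\omega')$ preserves the measure on the torus. Moreover $\|\tilde\pi_L\|_1=4/L$, because $|\tilde\pi_L|=(4/L)^2|\sum_{t\in I}e^{it\omega}|^2$, and $\|\tilde w\|_1\le\|\tilde w\|_2\le4\sqrt L$. So $|\mathbb EQ_L(w)-q_L(w)|\le16b^2L^{-1/2}$.

**Step 2. The variance.** Let $H$ be the largest of $H_I,H_{I'},H_{I+J},H_{I'+J}$. By Parseval's identity, the vectors $(X_j)_{j\in J}$ and $(X'_j)_{j\in J}$ have norm at most $4H^2/L$. For a fixed vector $z$ on $J$, the derivative of $\sum_jz_jX_j$ with respect to $Y_s$ is
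$$\frac4L\Bigl(\mathbf 1_I(s)\sum_jz_jY_{s+j}+\sum_jz_j\mathbf 1_I(s-j)Y_{s-j}\Bigr).$$
So its gradient has norm at most $8H\|z\|/L$, and the same holds for $X'$. By the product rule, $\|\nabla Q_L(w)\|\le CH^3/L^2$. By (F2), (1) and Step 1,
$$\mathbb E(Q_L(w)-q_L(w))^2\le C(\log L)^3/L\le CL^{-3/4}.$$
Chebyshev's inequality completes the proof. ∎

### Proof of Theorem 1, part (1)

**Step 1. What the certificate measures.** Let $C_n$ and $E_k$ be the deterministic numbers obtained from $\hat C_n$ and $\hat E_k$ by replacing each $Q$ with $q$. Put $\Delta_l=\mathcal E(2^l,2^{l+1}]$.

The number that replaces $Z_l$ lies in $[\Delta_l,\Delta_l+4\Delta_{l-1}]$. In the $l$-th bracket of $\hat C_n$ the terms $2^l\beta_{2^l}$ cancel, leaving $\mathcal E(n-2^{l+1},n-2^l]-2^l\beta_{2^k}$. We have $\sum_{l\le k}2^l\beta_{2^k}\le8\Delta_{k-1}$ and $2^k<n-2^{k+1}\le2^{k+1}$. Therefore
$$\mathcal E(2^{k-\ell_k},\,n-2^{k-i_k}]\ \le\ C_n\ \le\ 46\sum_{l=k-\ell_k-1}^{k+1}\Delta_l,\tag{4}$$
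$$E_k\ge\frac1k+\sum_{l=\lceil k/4\rceil}^k\Delta_l,\qquad E_k\to0.\tag{5}$$

Round $k$ uses $O(k2^{i_k})=2^{o(k)}$ statistics, each with $L\ge2^{k/4}$. By Proposition 3 and the Borel–Cantelli lemma, almost surely $|\hat C_n-C_n|\le k^{-2}$ and $|\hat E_k-E_k|\le k^{-2}$ throughout all late rounds. Put
$$\tau_k=\frac{\log k}{k}\sqrt{E_k}\ \ge\ k^{-3/2}.$$
In all late rounds, the machine then forecasts at every candidate time with $C_n\le\tau_k/2$, and only at candidate times with $C_n\le2\tau_k$.

**Step 2. The Truth Condition.** By Proposition 1, it suffices to show that $W_n=\langle\varphi_n-\varphi_{d_n},x_n\rangle$ tends to zero along the deterministic set of candidate times with $C_n\le2\tau_k$.

The variable $W_n$ is centered Gaussian. Apply Proposition 2 with $R=k$, noting that $d_n/k^2\ge2^{k-\ell_k}$. By (4),
$$\operatorname{Var}W_n\le C(\tau_k+y_n),\qquad y_n=\mathcal E(n-2^{k-i_k},n].$$
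Use the Gaussian tail if $y_n\le\tau_k$, and Chebyshev's inequality otherwise. This gives
$$\Pr(|W_n|>\epsilon)\le2e^{-c\epsilon^2/\tau_k}+C\epsilon^{-2}y_n .$$
The intervals that define the $y_n$ are disjoint, so $\sum y_n\le b^2$. Since $E_k\to0$, we have $2^{i_k}e^{-c\epsilon^2/\tau_k}\le e^{-k/\log k}$ for large $k$. The probabilities are therefore summable for every $\epsilon>0$.

**Step 3. The number of forecasts.** Call a round $k'$ *full* if $C_n\le\tau_{k'}/2$ at all its candidate times. We claim that for every large $k$ some round in $[k/2,k]$ is full.

Put $M=\ell_k+3$ and $s_j=1/k+\sum_{l=\lceil k/4\rceil}^j\Delta_l$. If $k'\in[k/2,k]$ is not full, then (4) and (5) give
$$s_{k'+1}-s_{k'+1-M}\ \ge\ \frac{\tau_{k'}}{92}\ \ge\ 3c_1\frac Mk\sqrt{s_{k'+1-M}}$$
for an absolute constant $c_1>0$. For large $k$ we have $c_1M/k\le k^{-1/2}\le\sqrt{s_{k'+1-M}}$. It follows that
$$\sqrt{s_{k'+1}}\ge\sqrt{s_{k'+1-M}}+c_1M/k .$$
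If no round in $[k/2,k]$ were full, we could apply this to at least $k/(3M)$ values of $k'$ spaced $M$ apart, and obtain $\sqrt{s_{k+1}}\ge c_1/3$. But $s_{k+1}\le1/k+\mathcal E(2^{k/4},\infty)\to0$. This proves the claim.

So almost surely, for large $k$ and $2^{k+2}\le n<2^{k+3}$,
$$N(n)\ge2^{3Ak/(2\log k)}\ge n^{A/\log\log n}.\qquad∎$$

### Proof of Proposition 4

Put $n=\lfloor D/\delta\rfloor\le D^2$ and $K=K(\delta)$. We may assume $K\le n$, since otherwise the event is empty. We take $\eta_0\le1/32$, and we take $\delta_0\le\eta/2$ small, so that $D$ is large.

Write $f_\xi=f_0+\sum_\alpha\xi_\alpha h_\alpha$, where $f_0$ and $h_\alpha$ do not depend on $\xi$ and $0\le h_\alpha\le\delta\mathbf 1_\alpha$. On $I_\alpha$ we have $h_\alpha=\delta$ wherever $|u|\le\eta/2$. The set where $|u|>\eta/2$ has measure at most $4\eta^2$. Hence
$$\sum_\alpha\|h_\alpha-\delta\mathbf 1_\alpha\|_2^2\le4\eta^2\delta^2.\tag{6}$$

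**Step 1. Most signs remain hidden.** We split the process into independent components, each depending on one sign. Let $\Psi(\omega)=(1-r^2)/|1-re^{i\omega}|^2$ with $r=1-1/D$. Put $\theta_\alpha=\pi(\alpha-\frac12)/D$ and
$$\chi_\alpha(\omega)=\frac{\Psi(\omega-\theta_\alpha)+\Psi(\omega+\theta_\alpha)}{4D}.$$
The $2D$ points $\pm\theta_\alpha$ are equally spaced, so $\sum_\alpha\chi_\alpha\le\frac12(1+2\sum_{j\ge1}r^{2Dj})<1$. Also $\Psi(\omega)\ge D/4$ for $|\omega|\le\pi/(2D)$, so $\chi_\alpha\ge1/16$ on $I_\alpha$.

Given $\xi$, realize $Y$ as a sum of independent stationary Gaussian processes $Y^{(0)},Y^{(1)},\dots,Y^{(D)}$. The first has density $1-\sum_\alpha\chi_\alpha$, and $Y^{(\alpha)}$ has density
$$\chi_\alpha+(f_\xi-1)\mathbf 1_\alpha\ \ge\ \chi_\alpha/2 .$$
The covariance of $(Y^{(\alpha)}_t)_{1\le t\le n}$ depends only on $\xi_\alpha$. Call its two values $\Sigma_+$ and $\Sigma_-$. Then
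$$0\le\Sigma_+-\Sigma_-\le2\delta\,T_n(\mathbf 1_\alpha)\le64\delta\,\Sigma_- .$$

Let $z_\omega=(e^{-it\omega})_{t\le n}$. The matrix $T_n(\Psi)=(r^{|s-t|})$ is the covariance of a first-order autoregression, so
$$z_\omega^*T_n(\Psi)^{-1}z_\omega=1+(n-1)/\Psi(\omega).$$
For $\omega\in I_\alpha$, bound $\chi_\alpha$ below by whichever of its two terms is centered nearer to $\omega$. This gives $z_\omega^*T_n(\chi_\alpha)^{-1}z_\omega\le4D(1+4n/D)\le20n$. Hence
$$\operatorname{tr}\bigl(\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\bigr)\le4\delta\int_{I_\alpha}z_\omega^*T_n(\chi_\alpha)^{-1}z_\omega\le80\,\delta n/D\le80 .$$
So the eigenvalues $\lambda_j$ of $\Sigma_-^{-1}(\Sigma_+-\Sigma_-)$ lie in $[0,64\delta]$ and sum to at most $80$. The Kullback–Leibler divergence of the two laws is $\frac12\sum_j(\lambda_j-\log(1+\lambda_j))\le C\delta$. By Pinsker's inequality, their total variation distance is at most $\rho=C\sqrt\delta$.

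The two laws can therefore be written as $(1-\rho)\nu_\alpha+\rho\,\nu_\alpha^\pm$. Place each $\alpha$ in a set $V$ with probability $\rho$, independently of one another and of $\xi$. Draw the sample of $Y^{(\alpha)}$ from $\nu_\alpha^{\xi_\alpha}$ if $\alpha\in V$, and from $\nu_\alpha$ otherwise. This preserves the joint law of $\xi$ and $Y_1,\dots,Y_n$.

Let $\mathcal G$ be generated by all the component samples, the set $V$, and the signs in $V$. The record up to time $n$ is $\mathcal G$-measurable. Given $\mathcal G$, the signs outside $V$ are independent and uniform.

**Step 2. The linear part separates all times.** For $D<s\le n$, define $v^s\in\mathbb R^D$ by $v^s_\alpha=\delta\langle P_s\mathbf 1_\alpha,x_s\rangle$. The cells are disjoint, so the linear map $Y\mapsto v^s$ has operator norm at most $\delta/\sqrt D$. Its column at time $s+1-j$ is $\delta e_j$, where
$$e_j=\Bigl(\frac{2}{\pi j}\sin\frac{\pi j}{2D}\,\cos j\theta_\alpha\Bigr)_{\alpha\le D}.$$

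We use that $\sum_\alpha\cos l\theta_\alpha=0$ unless $2D$ divides $l$. Let $1\le j\le D/2$ and $j'>j$. Then $\|e_j\|^2\ge0.81/(2D)$. The vector $e_{j'}$ is orthogonal to $e_j$ unless $j'\equiv\pm j\pmod{2D}$, and in that case $\|e_{j'}\|=(j/j')\|e_j\|\le\|e_j\|/3$. In both cases $\|e_j-e_{j'}\|\ge\frac23\|e_j\|$.

For $s<s'$, take $j'=j+s'-s$ and sum over $j\le D/2$. The map $Y\mapsto v^s-v^{s'}$ then has squared Hilbert–Schmidt norm at least $0.09\,\delta^2$. So $\mathbb E[\|v^s-v^{s'}\|^2\mid\xi]\ge\delta^2/12$.

Fix a small absolute constant $\rho_0$. Let $\Gamma\in\mathcal G$ be the event that $|V|\le\rho_0D$ and that, for all distinct $s,s'\in(D,n]$ and all sets $V'$ with $|V'|\le\rho_0D$,
$$\|v^s\|\le2\delta,\qquad\|v^s\|_\infty\le\delta D^{-1/4},\qquad\|v^s-v^{s'}\|\ge\delta/4,\qquad\|v^s\mathbf 1_{V'}\|\le\delta/16 .$$
Apply (F2) given $\xi$. For fixed $s,s',V'$, the first, third and fourth inequalities fail with probability at most $2e^{-cD}$, where $c$ does not depend on $\rho_0$ once $\rho_0$ is small. The second fails with probability at most $2De^{-c\sqrt D}$. Choose $\rho_0$ so that there are at most $e^{cD/2}$ sets $V'$, and $\delta_0$ so that $\rho\le\rho_0/2$. Together with the binomial tail bound for $|V|$, this gives
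$$\Pr(\Gamma^c)\le CD^4e^{-c\sqrt D}.\tag{7}$$
On $\Gamma$, the restrictions of the $v^s$ to the complement of $V$ are at mutual distance at least $\delta/8$.

**Step 3. The nonlinear part has a small gradient.** With the record held fixed, regard
$$R_s(\xi)=\langle\varphi_s(f_\xi),x_s\rangle-\langle\xi,v^s\rangle$$
as a function of the signs. Write $f=f_\xi$, and let $f^\alpha$ be $f$ with the sign $\xi_\alpha$ reversed. Put $\Phi=\Phi[\varphi_s(f)]$ and $\Phi^\alpha=\Phi[\varphi_s(f^\alpha)]$. Applying (2) to $f$ and to $f^\alpha$ gives
$$\partial_\alpha\varphi_s=T_s(f)^{-1}P_s(h_\alpha\Phi^\alpha)=T_s(f^\alpha)^{-1}P_s(h_\alpha\Phi).\tag{8}$$
Since $P_s(f\Phi)=0$, the function $1-\Phi$ is the projection of $(f-1)\Phi$ onto the frequencies $1,\dots,s$. By (F5), $\|\Phi-1\|_4\le C\eta\|\Phi\|_4$. For small $\eta_0$ it follows that $\|\Phi-1\|_4\le C\eta$, and the same holds for $\Phi^\alpha$.

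Now $(\partial_\alpha R_s)_\alpha=Wx_s$, where the matrix $W$ depends only on $\xi$ and $s$ and has rows
$$W_\alpha=T_s(f)^{-1}P_s(h_\alpha\Phi^\alpha)-\delta P_s\mathbf 1_\alpha .$$
The functions $h_\alpha\Phi^\alpha$ have disjoint supports, and $\|h_\alpha\Phi^\alpha\|_2\le\delta\|\mathbf 1_\alpha\|_4\|\Phi^\alpha\|_4$. So $\|W\|_{\rm op}\le C\delta D^{-1/4}$.

Next, $\|T_s(f)^{-1}-I\|\le2\eta$, and the second form in (8) gives $\|\Phi^\alpha-\Phi\|_2\le4\delta\|\mathbf 1_\alpha\Phi\|_2$. Therefore
$$\|W_\alpha\|\le2\|h_\alpha-\delta\mathbf 1_\alpha\|_2+2\delta\|\mathbf 1_\alpha(\Phi-1)\|_2+8\delta^2\|\mathbf 1_\alpha\Phi\|_2+2\eta\delta/\sqrt D .$$
Squaring, summing and using (6), we get $\|W\|_{\rm HS}\le C\eta\delta$.

Given $\xi$, the variable $|\partial R_s|=\|Wx_s\|$ has mean at most $C\eta\delta$. By (F2), its deviation from the mean is subgaussian at scale $C\delta D^{-1/4}$. Since $n\le D^2$, for small $\delta_0$ we obtain
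$$\Bigl\|\max_{D<s\le n}|\partial R_s|\Bigr\|_{\log n}\le C\eta\delta+C\delta D^{-1/4}\sqrt{\log n}\le C\eta\delta.\tag{9}$$

**Step 4. The selected times.** Let $S$ be the set of the first $K$ forecast times in $(D,n]$ if there are that many, and the empty set otherwise. It is $\mathcal G$-measurable. Put $p=\log K\le\log n$ and $\tilde R_s=R_s-\mathbb E[R_s\mid\mathcal G]$. Apply (F3) to the hidden signs, conditionally on $\mathcal G$, and then use (9):
$$\mathbb E\sum_{s\in S}|\tilde R_s|^p\le K\,(C\sqrt p)^p\,\mathbb E\max_s|\partial R_s|^p\le K\,(C\eta\delta\sqrt p)^p .$$
By Markov's inequality, there is an absolute constant $C_1$ such that
$$\Pr\Bigl(\max_{s\in S}|\tilde R_s|>C_1\eta\delta\sqrt{\log K}\Bigr)\le1/K.\tag{10}$$

For $s\in S$ we can write
$$m_s-g_s=\sum_{\alpha\notin V}\xi_\alpha v^s_\alpha+y_s+\tilde R_s,$$
where $y_s$ is $\mathcal G$-measurable. Condition on $\mathcal G$, on the event $\Gamma\cap\{|S|=K\}$, and put
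$$F=\max_{s\in S}\Bigl|\sum_{\alpha\notin V}\xi_\alpha v^s_\alpha+y_s\Bigr|.$$
By the symmetry of the signs and the triangle inequality, the conditional mean of $F$ is at least what it would be with all $y_s=0$. By Step 2 and (F4), it is therefore at least $3\kappa\delta\sqrt{\log K}$ for an absolute constant $\kappa>0$. Here we used that $\log K\le2\log D$ and that $D$ is large. This fixes $\kappa$.

The function $F$ is convex and $2\delta$-Lipschitz. By (F3), $F>2\kappa\delta\sqrt{\log K}$ except with conditional probability $CK^{-c}$.

Finally, require $\eta_0\le\kappa/C_1$. By (7) and (10), outside an event of probability $CD^4e^{-c\sqrt D}+CK^{-c}$, either $S$ is empty or
$$\max_{s\in S}|m_s-g_s|>\kappa\delta\sqrt{\log K}\ge1 .$$
Since $D\ge1/\delta$, that probability is at most $\delta^2$ when $\delta_0$ is small. ∎

### Proof of Theorem 1, part (2), and of Theorem 2

We may assume $\eta\le\eta_0$. Fix a machine that meets the Truth Condition whenever $|f-1|\le\eta$.

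**Step 1. Superposing the perturbations.** Let $(\delta_i,D_i)_{i\ge1}$ be pairs allowed in Proposition 4, with $\sum_i\delta_i^2\le\eta^4/8$. We claim that there is an $f$ with $|f-1|\le\eta$ for which, almost surely,
$$\text{for all large }i,\text{ fewer than }K(\delta_i)\text{ forecasts fall in }(D_i,D_i/\delta_i].\tag{11}$$

Let $u_i$ equal $\pm\delta_i$ on each of $D_i$ cells, with all signs independent and uniform. The series $u=\sum_iu_i$ converges almost surely in $L^2$, and $\mathbb E\|u\|_2^2=\sum_i\delta_i^2$. So the event $\mathcal A=\{\|u\|_2\le\eta^2/2\}$ has probability at least $1/2$. Draw the process with density $f=1+[u]_\eta$.

Let $\mathcal B_i$ be the event that the machine makes at least $K(\delta_i)$ forecasts in $(D_i,D_i/\delta_i]$, all with error at most $1$. On $\mathcal A$ we have $\|u-u_i\|_2\le\eta^2$. Condition on all the $u_j$ with $j\ne i$, and apply Proposition 4 with $u-u_i$ in place of $u$. This gives $\Pr(\mathcal A\cap\mathcal B_i)\le\delta_i^2$. So on $\mathcal A$, almost surely, only finitely many $\mathcal B_i$ occur.

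By the Truth Condition and Fubini's theorem, almost surely only finitely many forecasts have error above $1$. Since $D_i\ge1/\delta_i\to\infty$, statement (11) holds almost surely on $\mathcal A$. A second application of Fubini's theorem yields a fixed $f$ as claimed.

**Step 2. Theorem 1, part (2).** Put $\epsilon_r=2^{-r}\eta^4/8$ for $r\ge1$. Choose a large even integer $B_r$, and put $M_r=\lfloor\epsilon_rB_r^2\rfloor$ and $n_r=B_r^{M_r+1}$. Apply Step 1 to all the pairs
$$(1/B_r,\ B_r^{\,j}),\qquad r\ge1,\quad 1\le j\le M_r .$$
For each $r$, their intervals cover $(B_r,n_r]$. So almost surely, for all large $r$,
$$N(n_r)\le B_r+M_rK(1/B_r)\le\exp(2B_r^2/\kappa^2).$$
As $B_r\to\infty$ with $r$ fixed, $\log n_r/\log\log n_r$ is asymptotic to $\epsilon_rB_r^2/2$. We may therefore choose $B_r$ so large that
$$\frac{\log n_r}{\log\log n_r}\ge\frac{\epsilon_rB_r^2}{3}\qquad\text{and}\qquad A(n_r)>\frac6{\kappa^2\epsilon_r}.$$
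Then $N(n_r)<n_r^{A(n_r)/\log\log n_r}$ for all large $r$.

**Step 3. Theorem 2.** Suppose that the counts $|S\cap(2^k,2^{k+1}]|$ are unbounded. Choose $\delta_i\le\delta_0$ with $\sum_i\delta_i^2\le\eta^4/8$. Then choose powers of two $D_i\ge1/\delta_i$ with $|S\cap(D_i,2D_i]|\ge K(\delta_i)$. This contradicts (11). ∎

## Appendix B. Further Remarks

**Remark 1 (Fixed times that do work).** Let $\sigma_j^2$ be the error variance of the best predictor of order $j$. Then $m_n-\langle\varphi_{d_n},x_n\rangle$ has variance $\sigma_{d_n}^2-\sigma_n^2$. Along any times $n_j$ with $d_{n_{j+1}}\ge n_j$, these variances sum to at most $\gamma(0)$. By Proposition 1, $G_n$ therefore meets the Truth Condition at those times. This gives a number of forecasts of order $\log n/\log\log n$, so the count in Theorem 2 is sharp up to a factor $\log\log n$.

**Remark 2 (Beyond regular processes).** Theorem 1(2) and Theorem 2 apply to every class that contains the regular processes, including the class of all ergodic Gaussian processes. Theorem 1(1) uses both bounds on the spectral density, and we do not claim it for that larger class.

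**Open Problem 1 (Arbitrary spectrum).** Determine how many consistent forecasts can be guaranteed by time $n$ for all stationary ergodic Gaussian processes, including those whose spectral measure is singular.
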